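# Three-Cycles Certify Partial Permutation Synchronization on Bounded-Degree Expanders

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable methods for partial permutation synchronization (PPS) judge keypoint matches by their consistency on 3-cycles. On a sparse viewing graph this can mislead: all 3-cycles may be consistent although no absolute permutations come close to the data. We construct explicit bounded-degree expanders on which the 3-cycle test is sound. For full permutations of any size, with no ground truth and no corruption model, the optimal synchronization cost on these graphs equals the total 3-cycle inconsistency up to an absolute constant factor. Thus bounded-degree coboundary expanders with permutation coefficients exist. The same graphs are coboundary expanders over all finite groups and all matrix groups at once. For partial permutations with arbitrary visibility, we prove the corresponding bound up to an additive error of $\varepsilon$ per keypoint, with degree polynomial in $1/\varepsilon$. The construction rests on a system of matrix equations that has no finite solution, but can be solved up to an error of rank one in arbitrarily large dimension.

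## 1. Introduction

Multi-image matching starts from keypoint matches between pairs of images and seeks a label for every keypoint, so that matched keypoints share a label. In the PPS formulation, the images are the nodes of a viewing graph and the matches are relative partial permutations on its edges. The labels are absolute partial permutations on its nodes. Spectral and semidefinite methods become expensive when the universe of labels is large. MatchFAME, due to Li, Shi and Lerman [23], avoids this cost by basing its corruption estimates on 3-cycles alone.

Such methods rely on the principle that matches which are nearly consistent on 3-cycles are nearly consistent globally. On the complete graph this is easy to prove, but it requires matching a quadratic number of image pairs. On a tree it is vacuous, and one wrong match can mislabel a point in half of the images. One would like the principle to hold on a bounded-degree expander. Each image is then matched to a constant number of others, and expansion makes the labels stable under noise.

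There are three difficulties. First, a sparse graph has long cycles, and an inconsistency around them may be invisible on 3-cycles. Larger universes allow more such inconsistencies. Second, every image pair may contain a few wrong matches. Errors must therefore be counted by keypoint, with constants independent of the universe size. Finally, a 3D point may be visible in only a small fraction of the images, so that most 3-cycles say nothing about it.

This work constructs viewing graphs that overcome these difficulties.

### 1.1. Related Works

Guarantees for permutation synchronization (PS) and PPS usually assume a ground truth and a corruption model. This is so for MatchLift [5], cycle-edge message passing [22], and the recent analyses of entropy-regularized relaxations [24] and projected power iterations [15]. The theorem of [23] allows adversarial corruption. It requires noiseless good edges, and a fraction $O(1/m)$ of corrupted cycles on each edge, where $m$ is the universe size. Hu et al. [14] give a topological condition under which exact local consistency implies exact global consistency.

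The robust form of this implication is called *coboundary expansion*. Gromov [12] asked whether it is compatible with bounded degree. Dinur and Meshulam [9] studied its non-abelian form, counting each edge as either right or wrong. Chapman and Lubotzky [4] introduced the form needed here, with permutations of all sizes and the normalized Hamming distance. They established it for complete complexes and spherical buildings, whose degrees grow polynomially.

Bounded degree has been achieved for restricted coefficients: for $\mathbb F_2$ [4, 25], for $m$ labels with a degree depending on $m$ [1, 8], and for groups without elements of a given prime order [19]. See also [13] for sub-polynomial degree. The non-abelian bounded-degree constructions cannot handle all $m$. Their fundamental groups have proper subgroups of finite index. Each such subgroup gives relative permutations that are consistent on every 3-cycle but cannot be synchronized. To our knowledge, no bounded-degree family was known to work for all finite groups, even with the 0–1 distance.

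Our proof borrows several ideas:

- The graphs are Schreier graphs of elementary matrix groups, as in Kassabov [16] and Ershov and Jaikin-Zapirain [10].
- The unsolvable equations come from Baumslag's group [3].
- The auxiliary complex is a noncommutative block version of the Kaufman–Oppenheim complexes [17]. We analyze it using angles between subgroups [10], cones [12, 18, 4], and an induction on Steinberg relations in the spirit of [20].
- Proposition 5 is a *cocycle* expansion statement of the kind proposed in [4]. Its proof draws on the local-to-global method [11, 6] and on Kun's smoothing of sets [21]. It is a tool here, proved in full without a claim of priority. By itself it yields no absolute permutations.
- The passage from local lists to a near-cover in §E follows agreement testing [2, 7].

### 1.2. Contributions of This Work

- We construct bounded-degree expanders on which the 3-cycle inconsistency determines the optimal PS cost up to an absolute constant, for every universe size and every input (Theorem 2).
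- We deduce that one bounded-degree family is coboundary expanding over all finite groups and all matrix groups, with one constant (Corollary 3).
- We extend the guarantee, with a small additive error, to partial permutations with arbitrary visibility and the inconsistency measure of [23] (Theorem 4).

## 2. Partial Permutation Synchronization

Let $G=([n],E)$ be a graph. Image $i$ has a set $Y_i$ of $m_i$ keypoints, and $M=\sum_i m_i$. Each edge carries an $m_i\times m_j$ partial permutation $X_{ij}$, with $X_{ji}=X_{ij}^\top$. We put $X_{ii}=I$ and call these data a *system*.

For $y\in Y_i$, let $y^j$ be its match in $Y_j$, or $\bot$ if it has none. We write $y^{jk}=(y^j)^k$, with $\bot^k=\bot$. A triangle $ijk$ *closes at* $y$ if $y^{jki}=y$.

A *labeling* gives every keypoint a label, with distinct labels within each image. We encode it by partial permutations $P_i$ that have exactly one 1 in each row. Let $\mathcal P_F^m$ be the set of full $m\times m$ permutations, with distance $d(X,X')=1-\langle X,X'\rangle/m$.

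For a triangle $ijk$, let $n_\Delta=\operatorname{Tr}(X_{ij}X_{jk}X_{ki})$, and let $n_i=\operatorname{nnz}(X_{ki}X_{ij})$, where $\operatorname{nnz}$ counts nonzero entries. Define $n_j,n_k$ similarly. The cycle inconsistency of [23] is $d_{ijk}=1-3n_\Delta/(n_i+n_j+n_k)$. We use two totals over the triangles of $G$:

$$
\mathcal E=\sum_{ijk}(m_i+m_j+m_k-3n_\Delta),\qquad
\mathcal W=\sum_{ijk}(n_i+n_j+n_k-3n_\Delta).
$$

The first counts all failures of a triangle to close at a keypoint. The second counts only *open wedges*, that is, pairs of matches $y^j,y^k\ne\bot$ that are not matched to each other. It does not penalize invisibility. For full permutations both totals equal $3m\sum d_{ijk}$.

## 3. Proposed Viewing Graphs

### 3.1. Equations That Fail in Rank One

Let $\Sigma=\{\mathsf t,\mathsf a,\mathsf b,\mathsf c,\mathsf e\}$ be an alphabet. Let $F$ be the ring of $\mathbb F_2$-linear combinations of nonempty words. Consider the finite set

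$$
\mathcal F=\{\mathsf{ba}+\mathsf a^2\mathsf b,\ \ \mathsf{ca}+\mathsf{bc},\ \ \mathsf e(\mathsf a^2+\mathsf a)\mathsf c+\mathsf t\}\cup\{\mathsf tz+z: z\in\Sigma\}.
$$

**Lemma 1.**

(a) *Suppose that $F$ acts linearly on a finite $\mathbb F_2$-vector space, with $\mathsf t$ acting as the identity and every $f\in\mathcal F$ as zero. Then the space is zero.*

(b) *For every $q\ge2$ there is an $\mathbb F_2$-linear action $\rho$ of $F$ on $V=\mathbb F_{2^q}$ such that $\rho(\mathsf t)=I$, every $\rho(f)$ with $f\in\mathcal F$ has rank at most one, and $\rho(F)v=V$ for every $v\neq0$.*

*Proof.* (a) The third equation makes $\mathsf a$, $\mathsf a+1$ and $\mathsf c$ invertible. By the second, $\mathsf a$ and $\mathsf b$ have the same order $\ell$. The first gives $\mathsf a=\mathsf b^\ell\mathsf a\mathsf b^{-\ell}=\mathsf a^{2^\ell}$, so $\ell$ divides $2^\ell-1$. If $p$ were the least prime factor of $\ell$, the order of $2$ modulo $p$ would divide both $\ell$ and $p-1$. It would then be $1$, which is impossible. Hence $\mathsf a=1$, and the invertible map $\mathsf a+1$ is zero.

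(b) Choose $\alpha$ with $\mathbb F_2(\alpha)=V$, and a normal basis $\eta,\eta^2,\dots,\eta^{2^{q-1}}$. Let $\mathsf a$ multiply by $\alpha$ and let $\mathsf b$ square. Let $\mathsf c$ send $\alpha^i$ to $\eta^{2^i}$ for $0\le i<q$, and let $\mathsf e$ invert $(\mathsf a^2+\mathsf a)\mathsf c$. Then $\mathsf{ca}+\mathsf{bc}$ kills $1,\alpha,\dots,\alpha^{q-2}$, and the other elements of $\mathcal F$ vanish. Finally, $\rho(F)$ contains all multiplications by field elements. ∎

### 3.2. The Graphs

Let $N$ be a large absolute constant, fixed in §B. The nodes are the tuples

$$
v=(v_1,\dots,v_N)\in\Omega:=V^N\setminus\{0\}.
$$

A *basic move* replaces $v_i$ by $v_i+\rho(z)v_j$, for some $i\ne j$ and $z\in\Sigma$. The graph $G_q^{(r)}$ joins two distinct nodes if at most $r$ basic moves lead from one to the other. Products and commutators of basic moves give all maps $v_i\mapsto v_i+\rho(u)v_j$ with $u\in F$. Thus the graph is connected by Lemma 1(b).

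The map $v_i\mapsto v_i+\rho(\mathsf{ca}+\mathsf{bc})v_j$ is a product of boundedly many basic moves. It is not the identity, yet it fixes about half of the nodes. The resulting short loops will expose the inconsistencies along long cycles.

### 3.3. Time and Space Complexity

For fixed $r$ the degree is bounded independently of $q$, so only $O(n)$ image pairs are matched. The totals $\mathcal E$ and $\mathcal W$ can be computed in $O(M+n)$ time with a constant number of counters.

## 4. Theoretical Guarantees

**Definitions:** The *lazy walk* on $\Omega$ stays put with probability $1/2$, and otherwise applies a uniformly random basic move. Let $w^{(T)}_{ij}$ be its $T$-step transition probabilities. These weights are symmetric and sum to one at each node.

**Formulation of the Main Theorems:**

**Theorem 2.** *There are absolute constants $N,L,C$ such that the graphs $G=G_q^{(L)}$, $q\ge2$, form a family of bounded-degree expanders with the following properties.*

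(a) *Every system on $G$ has a labeling with*

$$
\sum_{ij\in E}\|X_{ij}-P_iP_j^\top\|_F^2\le C\,\mathcal E .
$$

(b) *For every $m$ and all $X_{ij}\in\mathcal P_F^m$,*

$$
\frac1C\sum_{ijk}d_{ijk}\ \le\ \min_{P_i\in\mathcal P_F^m}\ \sum_{ij\in E}d(X_{ij},P_iP_j^\top)\ \le\ C\sum_{ijk}d_{ijk}.
$$

In particular, $O(1/\varepsilon)$ random match queries distinguish synchronizable permutations from permutations at average distance $\varepsilon$ from being synchronizable. This number depends on neither $n$ nor $m$.

**Corollary 3.** *Let $g_{ij}=g_{ji}^{-1}$, $ij\in E$, lie in a finite group or in a matrix group over a field, such as $SO(3)$. If $t$ triangles have $g_{ij}g_{jk}g_{ki}\ne1$, then there are elements $g_i$ with $g_{ij}=g_ig_j^{-1}$ on all but $Ct$ edges.*

**Theorem 4.** *For every $\varepsilon\in(0,1/2)$ there are $T\le r=O(\log(1/\varepsilon))$ such that the following holds for all $q\geq2$. The graph $G_q^{(r)}$ has degree $\varepsilon^{-O(1)}$, the nontrivial eigenvalues of $w^{(T)}$ lie in $[0,\varepsilon]$, and every system on $G_q^{(r)}$ has a labeling with*

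$$
\sum_{i,j}w^{(T)}_{ij}\,\|X_{ij}-P_iP_j^\top\|_F^2\ \le\ 2\,\mathcal W+\varepsilon M .
$$

To interpret the additive term, suppose that every 3D point is visible in at least $pn$ images. The true matches then satisfy $\sum w_{ij}^{(T)}\|X^*_{ij}\|_F^2\ge pM$, so the term is negligible for $\varepsilon\ll p$. An exact statement cannot be expected without a verifiability assumption. Indeed, inconsistent matches supported on a long induced cycle have $\mathcal W=0$.

The proofs are in the supplemental material. We first repair the data into an exact action of a group satisfying the Steinberg relations (§A, §B). Conjugation in this group turns the short loops of §3.2 into many long ones, with only a constant loss. By Lemma 1(a), these loops suffice to define a global labeling (§C, §D). Theorem 4 follows by applying Theorem 2 to local tracks (§E).

## 5. Conclusion

A constant number of comparisons per image suffices for 3-cycles to certify global consistency, whatever the universe size and the corruption. The results have limitations. The viewing graph is designed rather than given, the constants are far too large for practice, and we do not analyze an algorithm for finding the labeling. It remains open to obtain small constants. It is also open whether the additive term in Theorem 4 can be removed when every match is verified by many cycles.

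---

# Supplemental Material

## A. Repairing a System on a Three-Dimensional Complex

**Terminology:** Let $K$ be a finite pure three-dimensional simplicial complex. Its vertices have colors in $\mathbb Z_4$, and each tetrahedron has all four colors. Let $(i,j,k,l)$ be a uniformly random tetrahedron in uniformly random order. In this section $\lesssim$ hides absolute constants.

Fix a system $Y$ on the edges of $K$. A *flag* is a tuple $(y,i,j,k,l)$ with $y\in Y_i$. Its *mass* $\mu$ is the probability of $(i,j,k,l)$. All norms and integrals use $\mu$, and all functions vanish at $\bot$. Permuting $j,k,l$ preserves mass. So does the injective map to $(y^j,j,i,k,l)$, where it is defined. Put

$$
\delta(y,j)=\Pr(y^{jki}\ne y\mid i,j),\qquad \delta(y)=\mathbb E[\delta(y,j)\mid i],\qquad D=D(Y)=\|\delta\|_1 .
$$

The *distance* between two systems is the expected number of keypoints over $i$, plus matches over $ij$, that belong to only one of them.

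We make two assumptions, with parameters $\lambda>0$ and $R\ge1$.

**(E)** In the link of every vertex and every edge, the weighted bipartite graph between any two colors has second singular value at most $\lambda$.

**(C)** For every system $Z$ on the link of a vertex, there are a finite set $P$ and partial injections $p\mapsto p^i$ from $P$ to each $Z_i$, such that

$$
\mathbb E\big[|Z_i|+|P|-2\nu_{ij}\big]\le R\,D(Z).
$$

Here $\nu_{ij}$ counts the $p$ for which $p^i$ is matched to $p^j$. Both sides refer to a random ordered triangle of the link.

**Proposition 5.** *If $R\lambda^{1/4}$ is below a sufficiently small absolute constant, then every system $Y$ is within distance $O(D(Y)/\lambda)$ of a system with $D=0$.*

### A.1. Smoothing

Let $A\phi(y)=\mathbb E[\phi(y^j)\mid i]$. This operator is a contraction in $L^1$ and $L^2$.

Define a second walk $y\to y'$ as follows. Choose a uniform color $c$. If $y$ has another color, follow its match to a random neighbor of color $c$. If $y$ has color $c$, step first to color $c+1$ and then to color $c$. The operator $\mathcal T\phi(y)=\mathbb E\phi(y')$ satisfies $\frac34A\le\mathcal T\le3(A+A^2)$ entrywise.

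**Lemma 6.** *There is a function $e\ge\delta$ with $\|e\|_1\lesssim D$ such that every $\phi:Y\to[0,1]$ satisfies*

$$
\mathbb E|\mathcal T\phi(y)-\mathcal T\phi(y')|\le e(y)+r_\phi(y),\qquad\text{where } r_\phi\ge0,\ \ \|r_\phi\|_2\lesssim\lambda\|\phi\|_2 .
$$

*Proof.* Call a function of flags *small* if its absolute value is at most $e+r$, where $e\geq0$ does not depend on $\phi$, $\|e\|_1\lesssim D$ and $\|r\|_2\lesssim\lambda\|\phi\|_2$. Smallness is preserved by sums, conditional expectations and the mass-preserving maps above.

Let $b$ be a color different from those of $i$ and $j$. By (E), whenever $\|u\|_2\lesssim\|\phi\|_2$, the following difference is small:

$$
\mathbb E[u(y^k)\mid i,j,\ k\text{ has color }b]-\mathbb E[u(y^k)\mid i,\ k\text{ has color }b].\tag{1}
$$

Fix $c$ and let $h(y)=\mathbb E[\phi(y')\mid c]$. We show that $h(y)-h(y^j)$ is small. If $y^j=\bot$ it is at most $1=\delta(y,j)$, so assume $y^j\ne\bot$.

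**Case I: neither $i$ nor $j$ has color $c$.** By (1) at $y$ and at $y^j$, we may replace $h(y)$ and $h(y^j)$ by averages over the link of $ij$. These differ by at most $2\delta(y,j)$, since $y^k=y^{jk}$ when the triangle closes.

**Case II: $i$ has color $c$.** By Case I at $y^j$, the difference $h(y^j)-h(y^k)$ is small. If $j$ does not have color $c+1$, average over $k$ of color $c+1$ and apply (1) to $u=h$. If $j$ has color $c+1$, then $k$ does not, and we compare both $h(y)$ and $h(y^j)$ with $h(y^k)$.

**Case III: $j$ has color $c$.** Apply Case II at $y^j$.

Average over $c$ and sum over the at most two steps of the walk. Adding $\delta$ to $e$ completes the proof. ∎

### A.2. Removing Concentrated Defects

**Lemma 7.** *Let $\tau=\lambda^{1/4}$. One can delete keypoints of mass $\lesssim D/\tau^3$ so that the new defect function $\delta'$ satisfies $\|\delta'\|_1\lesssim D/\tau^3$ and $\|\delta'\|_2^2\lesssim\tau D$.*

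*Proof.* Let $t_0=\tau^2$, and let $t_1,t_2$ be independent and uniform in $[1/3,2/3]$. Define

$$
S_0=\{e>\tau\},\qquad h_a=\mathcal T1_{S_a},\qquad S_{a+1}=\{h_a>t_a\}.
$$

Markov's inequality gives $\mu(S_0)\lesssim D/\tau$ and $\mu(S_a)\lesssim D/\tau^3$ for $a\le3$. Let $r_a$ be the function of Lemma 6 for $1_{S_a}$, and put $e_a=e+r_a$. Neither depends on $t_a$. We have

$$
\|r_a\|_2^2\lesssim\tau^5D,\qquad \int_{S_0^c}e_a^2\lesssim\tau D.
$$

If the walk crosses the threshold $t_a$, then $h_a$ changes by at least $|h_a(y)-t_a|$. Therefore

$$
|h_{a+1}-1_{S_{a+1}}|\cdot|h_a-t_a|\le e_a.\tag{2}
$$

Delete $U=S_0\cup S_3$. On $U^c$ we have $\delta'\le\delta+2A1_U\le e+3h_0+3h_3$, which gives the $L^1$ bound. It remains to bound the integrals of $h_0^2$ and $h_3^2$ over $U^c$.

On $U^c$ we have $h_2\le2/3$, so (2) gives $h_1\le2/3+3e_1$. If $e_1\le1/18$, then $h_1\le5/6$, and (2) gives $h_0\le\tau^2+6e_0$. In every case $h_0\le\tau^2+6e_0+18e_1$. Hence $h_0^2\le2\tau^2h_0+(6e_0+18e_1)^2$, whose integral over $U^c$ is $\lesssim\tau D$.

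Next let $S^*=\{1/6<h_2\le2/3\}\setminus S_0$. On $S^*$, (2) gives $|h_1-t_1|\le6e_1$. Thus $\Pr(y\in S^*)\lesssim e_11_{\{h_1\ge1/6\}}+e_1^2$. By Cauchy–Schwarz,

$$
\mathbb E\mu(S^*)\lesssim D+\|r_1\|_2(D/\tau^3)^{1/2}+\tau D\lesssim D.
$$

On $U^c$, (2) gives $h_3\le\min(1,e_2/|h_2-t_2|)$. Outside $S^*$ this is at most $6e_2$. On $S^*$, the mean of its square over $t_2$ is $\lesssim e_2\le2\tau+r_2^2/\tau$. Consequently $\mathbb E\int_{U^c}h_3^2\lesssim\tau D$, and some choice of $t_1,t_2$ works. ∎

### A.3. Filling Scattered Defects

**Lemma 8.** *Let $Q=\|\delta\|_2^2+\lambda D$. Every system is within distance $O(RD)$ of a system $Y'$ with $D(Y')\lesssim RQ$.*

*Proof.* By (E), a set $S$ of probability $\alpha$ in the link of $ij$ satisfies

$$
\Pr(k,l\in S\mid i,j)\le\alpha^2+\lambda\alpha(1-\alpha).\tag{3}
$$

**Step 1: deleting matches.** Delete the match of $y$ and $y^j$ if $\delta(y,j)>1/8$. This condition is symmetric in the two keypoints. Afterwards $g(y):=\Pr(y^j=\bot\mid i)$ is at most $8\delta(y)$, where $\delta$ still refers to the original system.

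A *conflict* at $y$ is the event $y^{jki}\notin\{y,\bot\}$. Consider the three matches of a conflict. For every $l$, one of them failed to close with $l$ in the original system. Otherwise $y$ and $y^{jki}$ would have had the same match in $Y_l$. So one of the three matches fails for at least a third of the choices of $l$.

Now fix a surviving match $y,y^j$. The vertices with which it fails have density at most $2\delta(y,j)\le1/4$ in each color of the link of $ij$. By (E) and Chebyshev's inequality, they include a third of the neighbors of $k$ with probability $\lesssim\lambda^2\delta(y,j)$. Hence conflicts have mass $\lesssim\lambda^2D$.

**Step 2: the structure over a tetrahedron.** Consider the graph of matches over one tetrahedron. Call $y\in Y_i$ a *witness* if, for some ordering of $j,k,l$, one of the following holds:

- there is a conflict at $y$;
- $y^k=y^l=\bot$;
- $y^j\ne\bot$ and $y^k=y^{jl}=\bot$.

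Let $g(y,j)=\Pr(y^k=\bot\mid i,j)$. By (E), $\mathbb E[g(y,j)^2\mid i]\lesssim g(y)^2+\lambda^2g(y)$. Apply (3) with $\alpha\le g(y,j)+g(y^j,i)$. Together with Step 1, this shows that witnesses have mass $\lesssim Q$. Degrees are at most three, so the keypoints within distance three of a witness also have mass $\lesssim Q$.

We claim that the component of any other keypoint is *tame*. This means that it is a 4-clique, a 4-clique minus an edge, or a 3-clique, with at most one keypoint per image.

Suppose that $y^l=\bot$ and there is no witness within distance two of $y$. Then $y^j,y^k,y^{jk}$ exist, and $y^{jk}=y^k$ because there is no conflict. If none of $y,y^j,y^k$ has a match in $Y_l$, the component is a 3-clique. Otherwise, say $z=y^{jl}$ exists. Then $z^i=\bot$, since there is no conflict at $y$. Thus $z^k$ exists, and it equals $y^k$. This gives a 4-clique minus an edge.

This argument applies whenever the given keypoint or one of its neighbors has degree below three. In the remaining case, the absence of conflicts gives a 4-clique. The claim follows.

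**Step 3: adding matches.** When $y^l=\bot$, let each $j$ in the link of $il$ vote for $y^{jl}\in Y_l\cup\{\bot\}$. If the component of $y$ over $ijkl$ is tame, then $j$ and $k$ vote alike. If the vote shares are $\alpha_z$, then by (3) they disagree with probability at least $(1-\lambda)\sum_z\alpha_z(1-\alpha_z)$. So the votes outside a strict majority have mass $\lesssim Q$.

Match $y$ to $z\ne\bot$ if $z$ has a strict majority and $z^i=\bot$. This rule is symmetric, since $y^{jl}=z$ if and only if $z^{ji}=y$. It therefore produces partial permutations. A tame component whose votes all lie in strict majorities is now a 4-clique or a 3-clique. Hence keypoints outside such components have mass $\lesssim Q$.

**Step 4: adding keypoints.** For each vertex $l$, let $Z^l$ be the system on its link formed by the keypoints with no match in $Y_l$. Step 3 gives $\mathbb ED(Z^l)\lesssim Q$. Apply (C) to $Z^l$, add the resulting set $P_l$ to $Y_l$, and match each $p\in P_l$ to the keypoints $p^i$.

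The triangle $ijk$ closes at an old keypoint of $Y_i$ that lies in a 4-clique, or in a 3-clique missing $l$. Among those in 3-cliques missing $k$, it fails at no more than $|Z_i^k|-\nu^k_{ij}$. The case of a missing $j$ is symmetric. Among the new keypoints it fails at $|P_i|-\nu^i_{jk}$. Thus (C) gives $D(Y')\lesssim RQ$.

The edited matches have mass $\lesssim D$. The new keypoints have mass $\lesssim D+RQ\lesssim RD$. ∎

### A.4. Conclusion of Proposition 5

Lemma 7 followed by Lemma 8 moves the system by $O(R\lambda^{-3/4}D)=O(D/\lambda)$. It leaves a defect $O(R\lambda^{1/4}D)\le D/2$. Iterate. The distances sum geometrically, and the process ends because $D$ is an integer multiple of a fixed positive number. ∎

## B. An Auxiliary Complex

### B.1. The Group

Let $N=4s$ with $s\ge5$. Split $[N]$ into four classes of size $s$, and let $\kappa(i)\in\{0,1,2,3\}$ be the class of $i$. Congruences below are modulo 4, and $[g,h]=ghg^{-1}h^{-1}$.

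The group $\mathcal G$ has a generator $x_{ij}(z)$, of *color* $\kappa(i)$, whenever $z\in\Sigma$ and $\kappa(j)\equiv\kappa(i)+1$. Its defining relations are as follows:

- every generator has square 1;
- $x_{ij}(z)$ and $x_{kl}(z')$ commute if $j\ne k$ and $i\ne l$;
- $[x_{ij}(z),x_{jl}(z')]$ does not depend on $j$.

Each relation involves at most two colors. The group acts on $\Omega$, with $x_{ij}(z)$ acting as the corresponding basic move.

**Lemma 9.** *There are elements $x_{ij}(w)\in\mathcal G$, for $i\ne j$ and nonempty words $w$ with $|w|\equiv\kappa(j)-\kappa(i)$, that extend the generators and satisfy*

$$
\begin{aligned}
&\text{(S1)}\quad x_{ij}(w)^2=1,\\
&\text{(S2)}\quad [x_{ij}(w),x_{kl}(w')]=1\quad\text{if } j\ne k,\ i\ne l,\\
&\text{(S3)}\quad [x_{ij}(w),x_{jl}(w')]=x_{il}(ww')\quad\text{if } i\ne l.
\end{aligned}
$$

*Proof.* Suppose that the elements are defined up to length $\ell$, and that (S3) holds for $|ww'|\le\ell$. The defining relations give this for $\ell=2$. Then (S2) holds for $|w|,|w'|\le\ell$, by induction on $|w|+|w'|$: write the longer element as a commutator through an index outside $\{i,j,k,l\}$.

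Let $w=w_1w_2w_3$ have length $\ell+1$, with nonempty factors. Let $i,j,k,l$ be distinct indices of suitable classes. Put

$$
\alpha=x_{ij}(w_1),\quad\beta=x_{jk}(w_2),\quad\gamma=x_{kl}(w_3),\quad\zeta=x_{ik}(w_1w_2),\quad\eta=x_{jl}(w_2w_3).
$$

By (S2), $\alpha$ commutes with $\gamma$, and $\eta$ commutes with $\zeta$ and $\gamma$. Hence $\alpha\eta\alpha^{-1}=[\zeta\beta,\gamma]=\eta[\zeta,\gamma]$, and so $[\alpha,\eta]=[\zeta,\gamma]$.

Thus two candidate commutators for $x_{il}(w)$ agree if they cut $w$ at different places and use different middle indices. There are at least two cuts, and at least three middle indices for each. So all candidates agree, and they define $x_{il}(w)$.

Finally, if $x_{il}(w)=[g,h]$ as in (S3), then it commutes with $g$ by (S2). Thus $[g,h]^2=[g^2,h]$, and (S1) follows by induction. ∎

Let $\mathcal G_0$ be the finite image of $\mathcal G$ under $x_{ij}(z)\mapsto I+zE_{ij}$, with entries in $\mathbb F_2\langle\Sigma\rangle$ modulo words of length at least four. For $J\subsetneq\mathbb Z_4$, let $H_J\le\mathcal G$ be generated by the generators with colors in $J$.

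**Lemma 10.** *Each $H_J$ embeds in $\mathcal G_0$, and there $H_J\cap H_{J'}=H_{J\cap J'}$. Every element of $H_J$ is a product of $O(s^2)$ of its generators. A product of $\ell$ of them that equals 1 can be reduced to the empty product by $O(\ell^{O(1)})$ applications of defining relations with colors in $J$. The constants do not depend on $s$.*

*Proof.* Call $x_{ij}(w)$ *allowed* if $\kappa(i),\dots,\kappa(i)+|w|-1$ all lie in $J$, so that $|w|\le3$. Two allowed elements commute or have a longer allowed element as their commutator. Those of lengths two and three all commute. The proof of Lemma 9 derives each of these relations, and (S1), from boundedly many defining relations with colors in $J$.

Sort a product of $\ell$ generators, moving the factors of length one to the front. This creates $O(\ell^2)$ factors of length two and $O(\ell^3)$ of length three. After sorting these and cancelling squares, we have an ordered product of distinct allowed elements. There are $O(s^2)$ such elements. If the product is nonempty, its terms of least positive degree show that it is nontrivial in $\mathcal G_0$.

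The image of $H_J$ consists of all matrices $I+\sum wE_{ij}$ with allowed terms. This gives the claim on intersections. ∎

### B.2. The Complex and Its Links

Let $\mathcal G$ act diagonally on $\mathcal C=\mathcal G_0\times\Omega$. The vertices of $K$ of color $c$ are the orbits of $H_{\mathbb Z_4\setminus\{c\}}$ on $\mathcal C$. Each $\sigma\in\mathcal C$ gives the tetrahedron formed by its four orbits.

By Lemma 10, every $H_J$ acts freely, and the faces with color set $J\neq\emptyset$ correspond to the orbits of $H_{\mathbb Z_4\setminus J}$. In particular, the tetrahedra correspond to the elements of $\mathcal C$.

**Lemma 11.** *The complex $K$ satisfies (E) with $\lambda=4\cdot2^{-s/2}$, and (C) with $R=s^{O(1)}$.*

*Proof.* **Condition (E).** The link of an edge is the coset graph of $H_{\{a,b\}}$ with respect to $H_{\{a\}}$ and $H_{\{b\}}$. Its second singular value is the maximum of $\|\Pi_b\Pi_a\|$ over nontrivial irreducible representations. Here $\Pi_a,\Pi_b$ average over the two subgroups. This norm is zero if the subgroups commute in the representation.

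Otherwise we may take $b=a+1$. The elements of length two are central and act by a character $\chi$, with $\chi(x_{il}(zz'))=-1$ for some $i,l,z,z'$. Let $\xi$ be an $H_{\{a\}}$-invariant unit vector and let $g\in H_{\{b\}}$. Then $g\xi$ is an eigenvector of $x_{ij}(z)$ with eigenvalue $\chi([x_{ij}(z),g])$. So $g\xi\perp\xi$ unless this eigenvalue is 1 for all $s$ middle indices $j$. These are nontrivial linear conditions on distinct rows of $g$. Hence $\|\Pi_b\xi\|^2=\mathbb E_g\langle g\xi,\xi\rangle\le2^{-s}$.

For vertex links we use Oppenheim's theorem [26]: if a pure two-dimensional complex is connected and its vertex links have second eigenvalue at most $\lambda_0<1$, then its graph has second eigenvalue at most $\lambda_0/(1-\lambda_0)$. The vertex links of $K$ are connected by the definition of $H_J$. Testing on functions supported on two colors bounds the required singular values by $2\lambda_0/(1-\lambda_0)$, with $\lambda_0=2^{-s/2}$.

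**Condition (C).** The triangles of a vertex link correspond to the elements of a group $H=H_J$ with $|J|=3$. Right multiplication acts by automorphisms, transitively on triangles.

An *elementary change* of a walk inserts or removes a backtrack, or exchanges one side of a triangle with the other two. Two walks of length at most $\ell$ in the star of a vertex, with the same ends, differ by $O(\ell)$ elementary changes.

A product of generators traces a *gallery*, that is, a sequence of triangles in which consecutive ones share an edge. Associate with it a walk through the vertices of one fixed color, passing between consecutive triangles through a shared vertex. A defining relation uses at most two colors, so its gallery lies in a star. By Lemma 10, the walk of a closed gallery of length $O(s^2)$ therefore contracts in $s^{O(1)}$ elementary changes.

Fix a base triangle, and let $o$ be its vertex of the fixed color. For each vertex $i$, choose a gallery of length $O(s^2)$ from the base to a triangle containing $i$. Extend its walk to a walk $\gamma_i$ from $o$ to $i$. For an edge $ij$, the two galleries can be joined inside the stars of $i$ and $j$ with $O(s^2)$ further triangles. Hence there is $R_0=s^{O(1)}$ such that every $\gamma_i$ has length at most $R_0$, and every loop $\gamma_i\,(ij)\,\gamma_j^{-1}$ contracts in at most $R_0$ elementary changes.

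Given $Z$, let $P=Z_o$, and obtain $p^i$ by following matches along $\gamma_i$. Then $\nu_{ij}$ counts the $p$ that return to themselves around this loop. For a triangle $\Delta$, let $b(\Delta)$ count the keypoints over its three vertices at which it does not close. An elementary change in $\Delta$ alters the number of returning points by at most $b(\Delta)$. Along an edge of $\Delta$, the size $|Z_i|$ also changes by at most $b(\Delta)$.

Translate all the choices by a uniform element of $H$. Every triangle used is then uniform, so $\mathbb Eb(\Delta)=3D(Z)$. Both $|P|-\nu_{ij}$ and $|Z_i|-|P|$ have mean at most $3R_0D(Z)$. Thus some translate satisfies (C) with $R=9R_0$. ∎

Since $R\lambda^{1/4}\to0$ as $s\to\infty$, we can fix $s$ so that Proposition 5 applies. This fixes $N$ and $\mathcal G_0$. From now on constants may depend on $s$, but never on $q$ or on the data.

### B.3. Removing the Restriction on Lengths

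For any $i\ne j$ and any nonempty word, put

$$
\hat x_{ij}(z_1\cdots z_\ell)=x_{ij}\big(\mathsf t^{7-\kappa(i)}z_1\mathsf t^7z_2\cdots\mathsf t^7z_\ell\,\mathsf t^{\kappa(j)}\big).
$$

Extend this to $u\in F$ by $\hat x_{ij}(u+u')=\hat x_{ij}(u)\hat x_{ij}(u')$. The paddings concatenate correctly, so (S1)–(S3) hold for the $\hat x_{ij}(u)$.

The padded word has length $8\ell+\kappa(j)-\kappa(i)\ge5$, so $\hat x_{ij}(u)$ is trivial in $\mathcal G_0$. On $\Omega$ it acts by $v_i\mapsto v_i+\rho(u)v_j$. So does

$$
\xi_{ij}(u):=\hat x_{ij}(\mathsf t^2u).
$$

## C. From Short Loops to Global Labels

**Proposition 12.** *Let the group generated by the $\hat x_{ij}(u)$ act on a finite set $Z$, and let $\pi:Z\to\Omega$ be equivariant. Suppose that for all $i\ne j$ and $f\in\mathcal F$, there are at most $\beta$ points $y$ such that $\hat x_{ij}(f)$ fixes $\pi(y)$ but moves $y$.*

*Then there is a map $\Phi$, defined at all but $O(\beta)$ points of $Z$, with values in a single fiber of $\pi$. It is injective on each fiber, and $\Phi(\xi_{ij}(u)y)=\Phi(y)$ whenever both sides are defined.*

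We may assume $Z\ne\emptyset$. Throughout this section $v=\pi(y)$.

### C.1. Most Points Close All Loops in a Row

Call $y$ *regular* if, for all distinct $i,j,j'$ and all $u_1,u_2\in F$, the element $\xi_{ij}(u_1)\xi_{ij'}(u_2)$ fixes $y$ whenever it fixes $v$.

**Lemma 13.** *All but $O(\beta)$ points are regular.*

*Proof.* The elements $u$ for which every $\hat x_{ij}(u)$ acts trivially on $Z$ form an additive subgroup of finite index in $F$. By (S3) it is an ideal. Let $\bar F$ be the finite quotient ring. Since $\pi$ is onto, $\rho$ factors through $\bar F$.

Fix $j\ne j'$. For $u=(u_1,u_2)\in\bar F\oplus\bar F$ and $i\notin\{j,j'\}$, write

$$
x_i(u)=\hat x_{ij}(u_1)\hat x_{ij'}(u_2),\qquad u\cdot v=\rho(u_1)v_j+\rho(u_2)v_{j'} .
$$

For $k\notin\{i,j,j'\}$ and $p\in\bar F$, the Steinberg relations give

$$
x_i(pu)=[\hat x_{ik}(p),x_k(u)].\tag{4}
$$

We use the following observation. If $g^2=h^2=1$ and $g$ fixes both $y$ and $hy$, then $[g,h]$ and $[h,g]$ fix $y$.

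**Step 1: right multiples.** Fix $f\in\mathcal F$ and $u$. We claim that at most $6\beta$ points with $fu\cdot v=0$ are moved by $x_i(fu)$.

Choose distinct $k,k'\notin\{i,j,j'\}$. Suppose first that $\rho(f)v_k=0$. Then $\hat x_{ik}(f)$ fixes both $v$ and $x_k(u)v$. With at most $2\beta$ exceptions it also fixes $y$ and $x_k(u)y$. By (4), $x_i(fu)$ then fixes $y$. The same argument applies if $\rho(f)v_{k'}=0$.

In the remaining case $\rho(f)(v_k+v_{k'})=0$, because $\rho(f)$ has rank at most one over $\mathbb F_2$. Apply the first case to $\hat x_{kk'}(\mathsf t)y$. The element $\hat x_{kk'}(\mathsf t)$ commutes with $x_i(fu)$, and the claim follows.

**Step 2: left multiples.** Fix also $p\in\bar F$. Apply Step 1 to $x_k(fu)$, at the points $y$ and $\hat x_{ik}(p)y$. By (4), at most $12\beta$ points with $fu\cdot v=0$ are moved by $x_i(pfu)$.

**Step 3: all multiples at once.** For fixed $y$, the set $S_y=\{u:x_i(u)y=y\}$ is an additive subgroup. Consider the map

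$$
(p,u)\mapsto pfu+S_y\qquad\text{on}\qquad\bar F\times\{u:fu\cdot v=0\}.
$$

It is additive in each variable. If it is not identically zero, it is nonzero on at least a quarter of its domain. The domain contains at least half of all pairs $(p,u)$, again because $\rho(f)$ has rank at most one.

Averaging Step 2 over $(p,u)$ shows that the map vanishes identically for all but $96\beta$ points $y$. Discard the exceptions for all $f,i,j,j'$. This removes $O(\beta)$ points.

**Step 4: the remaining points are regular.** Fix a remaining point $y$. Let $I=\{u:u\cdot v=0\}$, which is a left $\bar F$-module. Let $I_0$ be the span of the elements $fu$ with $f\in\mathcal F$ and $u\in I$. Put $I_1=I_0+\bar FI_0$. Step 3 gives $\bar FI_0\subseteq S_y$.

Consider the finite module $(\bar FI+I_1)/I_1$. Every $f\in\mathcal F$ acts on it as zero. It is spanned by the elements $zu$ with $z\in\Sigma$ and $u\in I$. Since $(\mathsf tz+z)u\in I_0$, the letter $\mathsf t$ acts as the identity. By Lemma 1(a), the module is zero.

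Thus $\mathsf tI\subseteq I_1$, and $\mathsf t^2I\subseteq\bar FI_0\subseteq S_y$. This holds for all $i,j,j'$, so $y$ is regular. ∎

### C.2. Conclusion of Proposition 12

Suppose that $y$ is regular and $v_j\ne0$ for some $j\ne i$. By Lemma 1(b), we can *overwrite* coordinate $i$ with any prescribed value by applying a suitable $\xi_{ij}(u)$. By regularity, the resulting point of $Z$ does not depend on the choice of $j$ or $u$.

Choose $v^\circ$ uniformly in $(V\setminus\{0\})^N$. Starting at $y$, consider all permissible sequences that overwrite distinct coordinates with the corresponding coordinates of $v^\circ$. Call $y$ *safe* if they meet only regular points, including $y$ itself.

Fix a sequence of coordinates. Map $(y,v^\circ)$ to the resulting point, together with the tuple obtained from $v^\circ$ by inserting the overwritten coordinates of $v$. This map into $Z\times V^N$ is injective where it is defined. Indeed, its value determines $v$ and $v^\circ$, and hence a group element that performs the overwriting.

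There are boundedly many sequences, and $|V|^N\le2^N(|V|-1)^N$. By Lemma 13, the expected number of unsafe points is therefore $O(\beta)$. Fix a $v^\circ$ that attains this bound.

For safe $y$, choose an ordering of $[N]$ whose last index $j$ has $v_j\ne0$. Overwrite all coordinates in this order, and call the result $\Phi(y)\in\pi^{-1}(v^\circ)$.

The ordering does not matter. For fixed $j$, the first $N-1$ steps can be performed by commuting elements $\xi_{ij}(u_i)$. If also $v_{j'}\ne0$, compare two orderings that differ only by ending in $(j',j)$ or $(j,j')$. Their last two steps can be performed by commuting elements $\xi_{jk}(u)$ and $\xi_{j'k}(u')$, using a third coordinate $k$.

The map $\Phi$ is injective on each fiber, since one group element serves the whole fiber. Finally, let $y$ and $\xi_{ij}(u)y$ be safe. If $v_j=0$, they are equal by regularity. Otherwise, use for both an ordering that starts with $i$ and ends with $j$. They coincide after the first step, so they have the same value of $\Phi$. ∎

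## D. Conclusion of Theorem 2 and Corollary 3

Let $L_0\ge1$ bound the word lengths in $\mathcal G$ of all elements of the groups $H_J$, of the $\hat x_{ij}(f)$ with $f\in\mathcal F$, and of the $\xi_{ij}(z)$ with $z\in\Sigma$. Put $L=2L_0$ and $G=G_q^{(L)}$. Every edge of $G$ lies in a triangle.

Ershov and Jaikin-Zapirain [10] proved that the group of elementary $N\times N$ matrices over a finitely generated unital ring has property (T) for $N\ge3$. The group $\Gamma=EL_N(\mathbb F_2\langle\mathsf a,\mathsf b,\mathsf c,\mathsf e\rangle)$ acts transitively on $\Omega$, with its standard generators acting as the basic moves. Hence the graphs $G$ are expanders.

**Pulling back the data.** Call a keypoint $y$ of image $v$ *perfect* if every triangle through $v$ closes at it. At most $\mathcal E$ keypoints are imperfect. If $y$ is perfect, then every walk from $v$ to $v'$ within the closed neighborhood of $v$ carries $y$ to $y^{v'}\neq\bot$.

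For each vertex $o$ of $K$, choose an element of the orbit $o$, and let $\psi(o)\in\Omega$ be its second coordinate. If $(g,v)\in o$, then $\psi(o)$ is within $L_0$ basic moves of $v$. So $\psi$ maps adjacent vertices to equal or adjacent nodes. Place over $o$ a copy of the keypoints of image $\psi(o)$, and copy the matches.

In this system, triangles can fail to close only at copies of imperfect keypoints. Both the degrees of $K$ and the fibers of $\psi$ are bounded. By Proposition 5, editing $O(\mathcal E)$ keypoints and matches gives a system $Y'$ with $D(Y')=0$.

**An exact action.** Over each tetrahedron $\sigma$, the matches of $Y'$ form disjoint 4-cliques, which we call *lifts* of $\sigma$. A generator $h$ of color $c$ sends a lift of $\sigma$ to the lift of $h\sigma$ that has the same keypoints in the other three colors. Every defining relation omits a color, and so preserves the keypoint of that color. Thus $\mathcal G$ acts on the lifts.

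Given a lift $\tilde\sigma$ of $(g,v)$, take its keypoint over the vertex $o$ of color 0. If this is an original keypoint, let $\theta(\tilde\sigma)$ be its match under $X_{\psi(o)v}$. For each tetrahedron, $\theta$ is a partial bijection between its lifts and the keypoints of image $v$. In total it misses $O(\mathcal E)$ elements on each side.

For every $h\in\mathcal G$ of word length at most $L_0$, all but $O(\mathcal E)$ lifts satisfy

$$
\theta(h\tilde\sigma)=\theta(\tilde\sigma)^{hv}\ne\bot.\tag{5}
$$

Indeed, with $O(\mathcal E)$ exceptions, both values of $\theta$ exist, $\theta(\tilde\sigma)$ is perfect, and the successive lifts from $\tilde\sigma$ to $h\tilde\sigma$ contain no edits. These lifts join the two values by original matches, over nodes within $2L_0$ basic moves of $v$. This gives (5).

**The labeling.** Let $Z$ be the set of lifts of the tetrahedra $(1,v)$, with the projection $\pi$ to $v$. The elements $\hat x_{ij}(u)$ preserve $Z$, because they are trivial in $\mathcal G_0$. By (5) and the injectivity of $\theta$, Proposition 12 applies with $\beta=O(\mathcal E)$. For $\tilde\sigma\in Z$, give $\theta(\tilde\sigma)$ the label $\Phi(\tilde\sigma)$ whenever both are defined.

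Every basic move is the action of some $\xi_{ij}(z)$. By (5), all but $O(\mathcal E)$ keypoints are labeled and keep their label when we follow their match along any basic move. Following matches is injective, so the same holds along all sequences of at most $L$ moves. For a perfect keypoint, such a sequence ends at its direct match.

Thus all but $O(\mathcal E)$ keypoints are *settled*: in every neighboring image, they are matched to a keypoint with the same label. Give each unlabeled keypoint a fresh label. The rows of $X_{ij}-P_iP_j^\top$ that belong to settled keypoints vanish, and every other row has squared norm at most two. This proves (a).

**Full permutations.** All fibers of $\pi$ have the same size $m'$, by transitivity. The properties of $\theta$ give $n|m'-m|=O(\mathcal E)$. If $m'>m$, discard $m'-m$ of the labels, which affects $O(\mathcal E)$ keypoints. Identify the remaining labels with a subset of $[m]$. Instead of adding fresh labels, extend the labeling of each image to a bijection onto $[m]$.

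Since $\mathcal E=3m\sum d_{ijk}$ and $\|X-X'\|_F^2=2m\,d(X,X')$, this gives the upper bound in (b). For the lower bound, $d_{ijk}$ is at most the sum of the distances $d(X_{ij},P_iP_j^\top)$ over its three edges, and each edge lies in boundedly many triangles. ∎

*Proof of Corollary 3.* Consider first a finite group of order $m$. Let the keypoints of each image be the group elements, and match $g$ in image $j$ to $g_{ij}g$ in image $i$. Then $\sum d_{ijk}=t$. By Theorem 2(b) and averaging, some label is violated on at most $Ct$ edges. The keypoints with this label are the required $g_i$.

A finitely generated matrix group is residually finite, by Malcev's theorem. Pass to a finite quotient of $\langle g_{ij}\rangle$ in which every nontrivial product around a simple cycle stays nontrivial. Apply the finite case and delete the violated edges. All remaining cycles have trivial product in the original group, so a spanning forest defines the $g_i$. ∎

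## E. Proof of Theorem 4

We keep $G$, $L$ and $\Gamma$ from §D. Let $S\subset\Gamma$ be the set of generators giving the basic moves. They are involutions. In the group algebra $\mathbb R\Gamma$, put

$$
\mathcal L=\frac1{4|S|}\sum_{g\in S}(1-g)^2,\qquad B=1-\mathcal L=\frac1{4|S|}\sum_{g\in S}(1+g)^2 .
$$

Thus $B$ is the lazy walk. Since $\Gamma$ has property (T), Ozawa's theorem [27] gives $\gamma\in(0,1)$ such that $\mathcal L^2-\gamma\mathcal L$ is a finite sum of elements $\zeta\zeta^*$ with $\zeta\in\mathbb R\Gamma$. Let $L_1$ bound the word lengths in the supports of these $\zeta$. In particular, the nontrivial eigenvalues of $w^{(T)}$ lie in $[0,(1-\gamma)^T]$. Set $r_0=T+L+L_1$ and $r=2r_0+L$.

**Local tracks.** Delete the center of every open wedge. This removes at most $\mathcal W$ keypoints and creates no open wedges. Restoring them at the end with fresh labels costs at most $2\mathcal W$. So we may assume $\mathcal W=0$. Over any clique of $G_q^{(r)}$, being matched is then an equivalence relation, and each class has at most one keypoint per image.

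A *local track at $v$* is a class over the ball of radius $r_0$ around $v$, measured in basic moves. For $v,v'$ adjacent in $G$, match two local tracks if they lie in the same class over the union of the two balls. This defines a system on $G$. The union of the three balls around a triangle of $G$ is a clique of $G_q^{(r)}$. So a triangle closes at a local track whenever both of its matches exist.

**Visibility varies slowly.** For $g\in\Gamma$ of length at most $r_0$ and a local track $\tau$ at $v$, let $f_g(\tau)$ be 1 if $\tau$ has a keypoint in image $gv$, and 0 otherwise. For $g$ of length at most $2r_0$, let $\varphi(g)=\sum_v\operatorname{nnz}(X_{v,gv})$. Extend $f$ and $\varphi$ linearly. With counting measure on local tracks, $\langle f_g,f_{g'}\rangle=\varphi(g'g^{-1})$. Therefore

$$
\varphi(\zeta\zeta^*)=\|f_\zeta\|^2\ge0\quad\text{for every $\zeta$ supported in length at most } r_0.\tag{6}
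$$

Let $D_j=\varphi(B^j\mathcal LB^j)$, so that $D_0\le M$. The element

$$
(1-\gamma)\mathcal L-B\mathcal LB=(\mathcal L^2-\gamma\mathcal L)+\mathcal LB\mathcal L
$$

is a sum of terms $\zeta\zeta^*$ with $\zeta$ supported in length at most $\max(L_1,2)$. By (6), $D_{j+1}\le(1-\gamma)D_j$ for $j<T$. Hence

$$
\frac1{4|S|}\sum_{g\in S}\|f_{B^T(1-g)}\|^2=D_T\le(1-\gamma)^TM .
$$

Put $h=f_{B^T}$, so that $\sum_\tau h(\tau)=M$. For $g$ of length at most $L$ we have $f_{B^Tg}(\tau)=h(\tau^{gv})$, with $h(\bot)=0$. By (6), right multiplication by a group element preserves the norms involved. Telescoping along $g$ therefore gives

$$
\sum_\tau\big(h(\tau)-h(\tau^{gv})\big)^2=O\big((1-\gamma)^TM\big).\tag{7}
$$

**Applying Theorem 2.** Choose a threshold uniformly in $[\varepsilon/4,\varepsilon/2]$, and keep the local tracks on which $h$ exceeds it. At most $4M/\varepsilon$ local tracks have $h>\varepsilon/4$. Put $\eta=\varepsilon^{-3/2}(1-\gamma)^{T/2}$. By (7) and Cauchy–Schwarz, the expected number of kept tracks that lack a kept match at some $G$-neighbor is $O(\eta M)$. Fix a threshold that attains this bound.

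The kept tracks form a system on $G$ with $\mathcal E=O(\eta M)$. By §D, they have a labeling in which all but $O(\eta M)$ of them are settled. A keypoint $y$ of image $v$ lies in a unique local track $\tau(y)$ at $v$. Give $y$ the label of $\tau(y)$ if this track is kept, and a fresh label otherwise.

**The cost.** Let $g$ be a product of $T$ independent lazy steps. The cost in Theorem 4 is the expected sum, over all images $v$ and their keypoints $y$, of the squared norm of row $y$ of $X_{v,gv}-P_vP_{gv}^\top$.

If $\tau(y)$ is not kept, this row contributes at most $h(\tau(y))\le\varepsilon/2$ in expectation.

If $\tau(y)$ is kept, follow its matches along the $T$ steps. By injectivity, for each choice of steps only $O(T\eta M)$ keypoints meet an unsettled track. For every other $y$, the final track contains $y$ and has the label of $y$. A keypoint of image $gv$ is matched to $y$ exactly when it lies in this track, that is, exactly when it has the same label. So row $y$ vanishes.

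The total cost is at most $\varepsilon M/2+O(T\eta M)$. A sufficiently large $T=O(\log(1/\varepsilon))$ makes this at most $\varepsilon M$, and also gives $(1-\gamma)^T\le\varepsilon$. The degree of $G_q^{(r)}$ is at most $(|S|+1)^r=\varepsilon^{-O(1)}$. ∎
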